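\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[numbers,compress]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\an}{an}
\DeclareMathOperator{\sspan}{span}
\newcommand{\anplus}{\overline{\an}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\mcE}{\mathcal{E}}
\newcommand{\mcG}{\mathcal{G}}
\newcommand{\mcL}{\mathcal{L}}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\mcU}{\mathcal{U}}
\newcommand{\mcV}{\mathcal{V}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bO}{\mathbf{O}}
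\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}

\title{Linear Causal Representation Learning from Unknown\\ Multi-node Interventions: A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorems of Var{\i}c{\i}, Acart\"urk, Shanmugam, and Tajer (2024) state that a linearly mixed, nonparametric latent causal model can be recovered from unknown multi-node (UMN) interventions: (i) \emph{up to ancestors} if the interventions are soft, and (ii) \emph{perfectly} if they are hard. This paper gives a short proof of both guarantees after a necessary correction. As printed, the theorems are false. We exhibit two five-node models that meet all their hypotheses and generate the same data, yet have different variables and graphs. The correction is to state a non-proportionality condition that the original proof already uses. Under this condition, one dimension count recovers all subspaces spanned by ancestral sets of latent variables, and the ancestor relations are read off by inclusion. For hard interventions, the proof needs neither the additive noise nor the faithfulness assumption of the original theorem. Without the condition, it shows that the guarantees hold exactly when the intervention targets can be determined.
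\end{abstract}

\section{Introduction}\label{sec:introduction}

Causal representation learning (CRL) seeks the causal variables behind a set of measurements, together with the graph that relates them~\cite{scholkopf2021}. A single distribution does not determine these objects. Interventional CRL therefore compares several environments, in each of which some latent mechanisms have been replaced.

\medskip\noindent\textbf{CRL objectives.} In linear CRL, latent variables $Z\in\R^n$ follow a directed acyclic graph (DAG) $\mcG$, and the learner observes $X=\bG Z$ for an unknown matrix $\bG$. The task is to recover $Z$ and $\mcG$ from the distributions of $X$ in the available environments.

\medskip\noindent\textbf{Unknown multi-node interventions.} Var{\i}c{\i} et al.~\cite{varici2024} study this task when each environment intervenes on an unknown set of nodes. Their Theorems~1 and~2 assert that such unknown multi-node (UMN) interventions give the same guarantees as single-node (SN) interventions, provided that the target matrix has full row rank and the interventions are regular. We revisit these theorems and make the following contributions.
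\begin{itemize}
\item We show that neither theorem holds as printed (Proposition~\ref{prop:counter}). The original proof relies on a property that does not follow from its hypotheses. We state this property as Assumption~\ref{ass:twins}.
\item With this correction, we give a short, self-contained proof of both theorems (Appendices~\ref{app:reachable}--\ref{app:hard}). For hard interventions we prove more, since additive noise and faithfulness are not needed.
\item Under the printed hypotheses alone, we show that ambiguity in the intervention targets is the only obstruction to identifiability (Theorem~\ref{thm:twins}).
\end{itemize}

\noindent\textbf{Sources of the simplification.} The proof in~\cite{varici2024} first finds \emph{one} causal order by a rank-one test. It then removes spurious ancestors pair by pair, in a nested induction that updates an integer mixing matrix. We keep the rank-one test but collect \emph{all} of its possible outcomes. These are exactly the subspaces spanned by ancestral sets, so no spurious ancestors arise and the nested induction disappears. For hard interventions, the proof in~\cite{varici2024} continues with a sequential regression argument, a case analysis of the structural functions, and conditional independence tests. We first identify the targets. Unmixing then reduces to the fact that distinct translates of a probability distribution are distinct, and the edges are visible in the log-density ratios.

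\subsection{Related literature}

\noindent\textbf{Single-node interventional CRL.} Rank-one tests for finding root nodes successively are used for linear latent models in~\cite{squires2023,jin2023}. The score-based framework of~\cite{varici2025} treats general latent models. Two of its ideas appear below: a hard intervention makes a node independent of its ancestors, which permits unmixing, and the support of an SN score difference reveals the parents. Pure shift interventions are a known obstacle to identifiability in Gaussian models~\cite{buchholz2023}. Our counterexample uses shifts at root nodes, which the regularity condition of~\cite{varici2024} allows.

\medskip\noindent\textbf{Multi-node interventional CRL.} The closest work is~\cite{varici2024}, and we know of no other proof for its setting. Table~\ref{tab:comparison} compares the statements. The rank-one test for combinations of score differences, and its analysis through the two latest nodes involved, come from the proof of~\cite[Lemma~2]{varici2024}. We prove the version that we need from scratch. Other multi-node results concern different models. The study in~\cite{bing2024} uses \texttt{do} interventions. The study in~\cite{lee2026} needs only logarithmically many environments, but assumes a linear latent model, interventions that zero out their targets, and two noise scales. Nonlinear transformations are treated in~\cite{ng2026} under conditions on the noise model and its changes, and in~\cite{cao2026} using paired observations of the same unit.

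\medskip\noindent\textbf{Other tools.} Recovering a partial order from the join-irreducible members of its lattice of down-sets is Birkhoff's construction~\cite{birkhoff1937}. The invariance of a node's conditional distribution when that node is not targeted is a standard tool in causal discovery, e.g.,~\cite{peters2016}.

\begin{table}[t]
\centering\small
\caption{Statements for UMN interventions. All assume a linear transformation, Assumption~\ref{ass:rank}, and regularity.}
\label{tab:comparison}
\begin{tabular}{lllll}
\toprule
Result & Type & Assumption~\ref{ass:twins} & Further hypotheses & Identifiability\\
\midrule
\cite[Theorem~1]{varici2024} & Hard & used, not stated & additive noise; faithfulness for $\mcG$ & perfect\\
\cite[Theorem~2]{varici2024} & Soft & used, not stated & none & up to ancestors\\
\textbf{Theorem~\ref{thm:hard}} & Hard & stated & none & perfect\\
\textbf{Theorem~\ref{thm:soft}} & Soft & stated & none & up to ancestors\\
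\bottomrule
\end{tabular}
\end{table}

\section{CRL setting and preliminaries}\label{sec:setting}

\noindent\textbf{Notations.} We write $[n]\triangleq\{1,\dots,n\}$ and $\partial_k\triangleq\partial/\partial z_k$. A function $u$ is a \emph{multiple} of a function $v$ if $u\equiv\lambda v$ for a constant $\lambda\in\R$, possibly zero. The parents and ancestors of node $i$ are $\pa(i)$ and $\an(i)$, and $\anplus(i)\triangleq\an(i)\cup\{i\}$. A set of nodes is \emph{ancestral} if it contains the parents of each of its members.

\subsection{Latent causal model}

We work in the model of~\cite{varici2024}. The latent vector $Z$ has density $\prod_{i=1}^n p_i(z_i\mid z_{\pa(i)})$ on $\R^n$. For the analysis, nodes are labeled so that $j<i$ whenever $j\in\pa(i)$. The observation is $X=\bG Z$, where $\bG\in\R^{d\times n}$ has rank $n$. The support of $X$ is the column space of $\bG$. After expressing $X$ in any basis of this space, we may assume that $d=n$.

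Let $\bg_i^\top$ be row $i$ of $\bG^{-1}$, so that $Z_i=\bg_i^\top X$, and define
\begin{equation}
\mcU_A\triangleq\sspan\{\bg_k:k\in A\}\ ,\qquad A\subseteq[n]\ .
\end{equation}
We call $\mcU_A$ an \emph{ancestral subspace} when $A$ is ancestral. Functions of $x$ are identified with functions of $z$ through $x=\bG z$.

\subsection{Unknown multi-node intervention models}

Each node $i$ has an interventional mechanism $q_i(z_i\mid z_{\pa(i)})$ different from $p_i$. All $p_i$ and $q_i$ are positive and continuously differentiable, so that the score functions used in~\cite{varici2024} are defined. Interventions of this general form are \emph{soft}. They are \emph{hard} if no $q_i$ depends on $z_{\pa(i)}$.

Environment $\mcE^0$ is observational. In environment $\mcE^m$, $m\in[M]$, the factor $p_i$ is replaced by $q_i$ for every $i$ in an unknown set $I^m\subseteq[n]$, and $\bG$ is unchanged. The \emph{signature matrix} $\bD\in\{0,1\}^{n\times M}$ has $\bD_{i,m}=1$ exactly when $i\in I^m$.

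\begin{assumption}\label{ass:rank}
The matrix $\bD$ has rank $n$.
\end{assumption}

\noindent\textbf{Log-density ratios.} Let $p_X^m$ be the density of $X$ in $\mcE^m$. The Jacobian and the unchanged mechanisms cancel in a ratio of these densities, so
\begin{equation}\label{eq:ratios}
r_m\triangleq\log\frac{p_X^m}{p_X^0}=\sum_{i=1}^n\bD_{i,m}\,\ell_i\ ,\qquad\text{where}\quad \ell_i\triangleq\log\frac{q_i(z_i\mid z_{\pa(i)})}{p_i(z_i\mid z_{\pa(i)})}\ .
\end{equation}
The functions $r_m$ are known to the learner. Their gradients are the score differences of~\cite{varici2024}.

\subsection{Identifiability criteria}

An estimate consists of a linear function $\hat Z\in\R^n$ of $X$ and a DAG $\hat\mcG$ on its coordinates.

\begin{definition}[Identifiability]\label{def:id}
An estimate achieves the following criteria if the stated properties hold after one relabeling of its nodes.
\begin{enumerate}
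\item \textbf{Perfect identifiability:} $\hat\mcG=\mcG$, and each $\hat Z_i$ is a nonzero multiple of $Z_i$.
\item \textbf{Identifiability up to ancestors:} $\hat\mcG$ is the transitive closure of $\mcG$, and each $\hat Z_i$ is a nonzero multiple of $Z_i$ plus a linear function of $Z_{\an(i)}$.
\end{enumerate}
\end{definition}
A criterion is \emph{possible} under given hypotheses if one procedure, with input $p_X^0,\dots,p_X^M$, achieves it for every model that satisfies them.

\section{Identifiability under UMN interventions}\label{sec:results}

This section recalls the printed theorems, explains why they need a correction, and states the corrected results. The construction behind these results is in Section~\ref{sec:algorithm}, and all proofs are in Appendix~\ref{app:proofs}.

\begin{definition}[Intervention regularity~\cite{varici2024}]\label{def:regular}
The interventions are \emph{regular} if, for all $i\in[n]$, $j\in\pa(i)$, and $c\in\Q$, the function $\partial_j\ell_i+c\,\partial_j\ell_j$ is not a multiple of $\partial_i\ell_i$.
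\end{definition}

This is the non-constant ratio condition of~\cite{varici2024} with the denominator cleared. Under Assumption~\ref{ass:rank} and regularity, \cite[Theorem~2]{varici2024} asserts identifiability up to ancestors. For hard interventions and additive noise, \cite[Theorem~1]{varici2024} asserts perfect recovery of $Z$. It also asserts recovery of $\mcG$ under adjacency-faithfulness, i.e., when adjacent nodes are dependent given any set of other nodes. Each of these assertions fails.

\begin{proposition}[Insufficiency of regularity]\label{prop:counter}
There are two adjacency-faithful linear Gaussian models on five nodes, with regular hard interventions satisfying Assumption~\ref{ass:rank}, that generate the same distribution of $X$ in every environment. Their graphs have non-isomorphic transitive closures, and no $\hat Z$ recovers the variables of both models up to ancestors.
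\end{proposition}

The gap is in~\cite[Lemma~3]{varici2024}, which claims that $\partial_j\ell_j/\partial_i\ell_i$ is not constant. That lemma is stated for $j\in\pa(i)$ and applied to $j\notin\pa(i)$ in~\cite[Appendices~A.1 and~A.2]{varici2024}. Its proof shows that $\ell_i$ varies with $z_i$, and then uses that $\partial_i\ell_i$ varies with $z_i$. The latter is false for a Gaussian mean shift. We therefore make the required property a hypothesis.

\begin{assumption}[No twins]\label{ass:twins}
Call distinct nodes $i$ and $j$ \emph{twins} if neither is an ancestor of the other and $\partial_j\ell_j$ is a multiple of $\partial_i\ell_i$. The model has no twins.
\end{assumption}

Twins are quite special. Neither derivative vanishes identically, by~\eqref{eq:nonzero} below, and $\ell_j$ does not involve $z_i$. Hence $\ell_i$ must be affine in $z_i$, and likewise $\ell_j$ in $z_j$. Assumption~\ref{ass:twins} thus holds whenever at most one $\ell_i$ is affine in its own variable. In particular, it holds for conditionally Gaussian mechanisms whose variances change under intervention, which covers all simulations in~\cite{varici2024}.

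\begin{theorem}[Identifiability under UMN hard interventions]\label{thm:hard}
If Assumptions~\ref{ass:rank} and~\ref{ass:twins} hold and the interventions are regular and hard, then perfect identifiability is possible.
\end{theorem}

Theorem~\ref{thm:hard} recovers both the variables and the graph with no additive noise, faithfulness, or moment condition. For soft interventions, the conclusion is that of~\cite[Theorem~2]{varici2024}.

\begin{theorem}[Identifiability under UMN soft interventions]\label{thm:soft}
If Assumptions~\ref{ass:rank} and~\ref{ass:twins} hold and the interventions are regular, then identifiability up to ancestors is possible.
\end{theorem}

Assumption~\ref{ass:twins} cannot be omitted, but we do not claim that every model with twins is unidentifiable. The same proof shows what remains true under the printed hypotheses.

\begin{theorem}[Identifiability with twins]\label{thm:twins}
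Consider models that satisfy Assumption~\ref{ass:rank} and regularity, and regard $\bD$ up to row permutation.
\begin{enumerate}
\item Given $\bD$, the conclusion of Theorem~\ref{thm:soft} holds, and so does that of Theorem~\ref{thm:hard} for hard interventions.
\item Conversely, the observed distributions and an estimate achieving either criterion determine $\bD$.
\item If two such models generate the same observed distributions and one has no twins, they have the same $\bD$.
\end{enumerate}
\end{theorem}

Thus the printed guarantees hold exactly when the data determine the targets. By parts~1 and~3, a model without twins remains identifiable when the competing models are allowed to have twins.

\section{UMN interventional CRL algorithm}\label{sec:algorithm}

Algorithm~\ref{alg:main} constructs the estimates from the observed distributions in three stages. We define its terms and state the property behind each stage below.

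\begin{algorithm}[h]
\caption{Recovery from ancestral subspaces}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Stage 1:} Collect all reachable subspaces.
\State \textbf{Stage 2:} Take the reachable $\mcU$ with $\mcU\neq\mcU^-$ as nodes, and draw $\mcU\to\mcU'$ when $\mcU\subsetneq\mcU'$.
\State For each node, pick $\bh\in\mcU\setminus\mcU^-$ and set $\hat Z_{\mcU}\gets\bh^\top X$.
\If{the interventions are hard}
\State \textbf{Stage 3:} Find $\bD$ by Lemma~\ref{lem:conditional}(1), and solve~\eqref{eq:ratios} for $\ell_1,\dots,\ell_n$.
\State Choose each $\bh\in\mcU\setminus\mcU^-$ again so that the independence in Lemma~\ref{lem:conditional}(2) holds; update $\hat Z$.
\State Redraw the graph, with $j\to i$ when $j\neq i$ and $\partial\ell_i/\partial\hat z_j\not\equiv0$.
\EndIf
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Stage 1: Ancestral subspaces.} Let $\mcL$ be the set of rational linear combinations of $r_1,\dots,r_M$. Under Assumption~\ref{ass:rank}, $\bD$ has a rational right inverse, so~\eqref{eq:ratios} gives
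\begin{equation}\label{eq:span}
\mcL=\Big\{\sum_{k=1}^n c_k\ell_k : c_1,\dots,c_n\in\Q\Big\}\ .
\end{equation}
For $f\in\mcL$, let $\mcV(f)\triangleq\sspan\{\nabla_x f(x):x\in\R^n\}$. Define the \emph{reachable} subspaces recursively: $\{0\}$ is reachable, and if $\mcU$ is reachable, then so is $\mcU+\mcV(f)$ for every $f\in\mcL$ with
\begin{equation}
\dim\big(\mcU+\mcV(f)\big)=\dim\mcU+1\ .
\end{equation}
This definition involves only the observed distributions.

\begin{lemma}\label{lem:reachable}
Under Assumptions~\ref{ass:rank} and~\ref{ass:twins} and regularity, a subspace is reachable if and only if it is ancestral.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:reachable}.
\end{proof}

\noindent\textbf{Stage 2: Identifiability up to ancestors.} For a reachable $\mcU$, let $\mcU^-$ be the sum of all reachable subspaces strictly contained in it, with the empty sum equal to $\{0\}$. The pairs $(\mcU,\mcU^-)$ with $\mcU\neq\mcU^-$ are exactly the $n$ pairs $(\mcU_{\anplus(i)},\mcU_{\an(i)})$. This gives Theorem~\ref{thm:soft} (Appendix~\ref{app:soft}).

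\medskip\noindent\textbf{Stage 3: Perfect identifiability via hard interventions.} For each of these pairs, one conditional distribution reveals both where the node is targeted and how to unmix it.

\begin{lemma}\label{lem:conditional}
Let $A$ and $A\cup\{i\}$ be ancestral, with $i\notin A$. Let $\bh\in\mcU_{A\cup\{i\}}\setminus\mcU_A$, and let $Y$ be the orthogonal projection of $X$ onto $\mcU_A$.
\begin{enumerate}
\item The conditional distribution of $\bh^\top X$ given $Y$ differs between $\mcE^m$ and $\mcE^0$ if and only if $i\in I^m$.
\item If the interventions are hard and $i\in I^m$, then $\bh^\top X$ is independent of $Y$ in $\mcE^m$ if and only if $\bh\in\sspan\{\bg_i\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:conditional}.
\end{proof}

As in~\cite{varici2024}, the search over $\mcL$ can be made finite. The proof of Lemma~\ref{lem:reachable} applies to any subset of $\mcL$ that contains a nonzero multiple of each $\ell_i$. By Cramer's rule, the combinations $\sum_m w_mr_m$ with integers $|w_m|\le(n-1)!$ form such a subset.

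\section{Discussion}

Identifiability under UMN interventions follows from two facts. The data determine the ancestral subspaces, and conditioning on an ancestral subspace isolates the mechanism of the next node. The first fact needs a condition on non-adjacent nodes, which regularity does not supply. Our results concern exact distributions. Like the algorithm of~\cite{varici2024}, Algorithm~\ref{alg:main} uses an exhaustive search, and we make no claim about its efficiency. An explicit description of the models with twins whose targets are ambiguous remains open.

\begin{thebibliography}{99}

\bibitem{scholkopf2021} B.~Sch\"olkopf, F.~Locatello, S.~Bauer, N.~R.~Ke, N.~Kalchbrenner, A.~Goyal, and Y.~Bengio. Toward causal representation learning. \emph{Proceedings of the IEEE}, 109(5):612--634, 2021.

\bibitem{varici2024} B.~Var{\i}c{\i}, E.~Acart\"urk, K.~Shanmugam, and A.~Tajer. Linear causal representation learning from unknown multi-node interventions. In \emph{Advances in Neural Information Processing Systems}, 2024. arXiv:2406.05937.

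\bibitem{squires2023} C.~Squires, A.~Seigal, S.~Bhate, and C.~Uhler. Linear causal disentanglement via interventions. In \emph{International Conference on Machine Learning}, 2023.

\bibitem{jin2023} J.~Jin and V.~Syrgkanis. Learning causal representations from general environments: Identifiability and intrinsic ambiguity. arXiv:2311.12267, 2023.

\bibitem{varici2025} B.~Var{\i}c{\i}, E.~Acart\"urk, K.~Shanmugam, A.~Kumar, and A.~Tajer. Score-based causal representation learning: Linear and general transformations. \emph{Journal of Machine Learning Research}, 26(112):1--90, 2025.

\bibitem{buchholz2023} S.~Buchholz, G.~Rajendran, E.~Rosenfeld, B.~Aragam, B.~Sch\"olkopf, and P.~Ravikumar. Learning linear causal representations from interventions under general nonlinear mixing. In \emph{Advances in Neural Information Processing Systems}, 2023.

\bibitem{bing2024} S.~Bing, U.~Ninad, J.~Wahl, and J.~Runge. Identifying linearly-mixed causal representations from multi-node interventions. In \emph{Conference on Causal Learning and Reasoning}, PMLR 236:843--867, 2024.

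\bibitem{lee2026} I.~Lee, T.~Jin, and B.~Aragam. Beyond identifiability: Learning causal representations with few environments and finite samples. arXiv:2603.25796, 2026.

\bibitem{ng2026} I.~Ng, S.~Xie, X.~Dong, P.~Spirtes, and K.~Zhang. Causal representation learning from general environments under nonparametric mixing. arXiv:2604.23800, 2026.

\bibitem{cao2026} H.~Cao, Z.~Hao, Z.~You, L.~Guo, and T.~Li. Logarithmic interventions suffice for nonlinear causal representation learning. arXiv:2612.07642, 2026.

\bibitem{birkhoff1937} G.~Birkhoff. Rings of sets. \emph{Duke Mathematical Journal}, 3(3):443--454, 1937.

\bibitem{peters2016} J.~Peters, P.~B\"uhlmann, and N.~Meinshausen. Causal inference by using invariant prediction: Identification and confidence intervals. \emph{Journal of the Royal Statistical Society, Series B}, 78(5):947--1012, 2016.

\end{thebibliography}

\appendix

\section{Proofs}\label{app:proofs}

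We use two elementary facts. First, the chain rule gives
\begin{equation}\label{eq:chain}
\nabla_xf=\sum_{k=1}^n(\partial_kf)\,\bg_k\ ,\qquad\text{and hence}\qquad\mcV(\ell_i)\subseteq\mcU_{\pa(i)\cup\{i\}}\ .
\end{equation}
Second,
\begin{equation}\label{eq:nonzero}
\partial_i\ell_i\not\equiv0\ ,\qquad\forall i\in[n]\ .
\end{equation}
Otherwise $q_i=\phi(z_{\pa(i)})\,p_i$ for some function $\phi$. Integrating over $z_i$ gives $\phi\equiv1$, contrary to $q_i\neq p_i$.

\subsection{Proof of Lemma~\ref{lem:reachable}}\label{app:reachable}

\paragraph{Ancestral subspaces are reachable.} Let $A\neq\emptyset$ be ancestral and let $i=\max A$. Then $A\setminus\{i\}$ is ancestral and contains $\pa(i)$. By~\eqref{eq:chain} and~\eqref{eq:nonzero}, $\mcU_{A\setminus\{i\}}+\mcV(\ell_i)=\mcU_A$. Since $\ell_i\in\mcL$, the claim follows by induction on $|A|$. This direction uses only Assumption~\ref{ass:rank}.

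\paragraph{Reachable subspaces are ancestral.} Let $A$ be ancestral, and let $f=\sum_kc_k\ell_k$, with $c_k\in\Q$, satisfy $\dim(\mcU_A+\mcV(f))=|A|+1$. It suffices to show that $\mcU_A+\mcV(f)$ is ancestral. The terms with $k\in A$ have gradients in $\mcU_A$, so we may assume that $c_k=0$ for $k\in A$. Some coefficient remains nonzero, since the dimension increases. Let $i$ be the largest index with $c_i\neq0$, and rescale so that $c_i=1$.

Each $\ell_k$ involves only $z_1,\dots,z_k$, so $\partial_if=\partial_i\ell_i\not\equiv0$. By~\eqref{eq:chain} and the dimension condition, the vectors $(\partial_kf(z))_{k\notin A}$ lie on one line through the origin. Therefore,
\begin{equation}\label{eq:multiple}
\partial_kf\ \text{ is a multiple of }\ \partial_i\ell_i\ ,\qquad\forall k\notin A\ .
\end{equation}
We claim that the set
\[
B\triangleq\big(\pa(i)\setminus A\big)\cup\{k<i:c_k\neq0\}
\]
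is empty. Otherwise let $j=\max B$, and note that $j<i$ and $j\notin A$. We have $c_k=0$ for $j<k<i$, and $\ell_k$ does not involve $z_j$ for $k<j$. Hence
\[
\partial_jf=\partial_j\ell_i+c_j\,\partial_j\ell_j\ ,
\]
and this function is a multiple of $\partial_i\ell_i$ by~\eqref{eq:multiple}.
\begin{itemize}
\item \emph{Case 1: $j\in\pa(i)$.} This contradicts regularity.
\item \emph{Case 2: $j\notin\pa(i)$.} Then $\partial_j\ell_i\equiv0$ and $c_j\neq0$, so $\partial_j\ell_j$ is a multiple of $\partial_i\ell_i$. As $j<i$, Assumption~\ref{ass:twins} forces $j\in\an(i)$. So some parent $k$ of $i$ is a descendant of $j$. Then $k>j$, and $k\notin A$ because $A$ is ancestral and $j\notin A$. This contradicts $j=\max B$.
\end{itemize}
Thus $B=\emptyset$, which means that $f=\ell_i$ and $\pa(i)\subseteq A$. Hence $A\cup\{i\}$ is ancestral, and $\mcU_A+\mcV(f)=\mcU_{A\cup\{i\}}$ by~\eqref{eq:chain} and~\eqref{eq:nonzero}. \qed

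\subsection{Proof of Theorem~\ref{thm:soft}}\label{app:soft}

By Lemma~\ref{lem:reachable}, Stage~1 returns the subspaces $\mcU_A$ with $A$ ancestral. Each such $A$ is the union of the ancestral sets $\anplus(i)$, $i\in A$. If none of these sets equals $A$, then $\mcU_A^-=\mcU_A$. If $A=\anplus(i)$, then every proper ancestral subset of $A$ omits $i$. Since $\an(i)$ is itself ancestral, in this case $\mcU_A^-=\mcU_{\an(i)}\neq\mcU_A$.

So the nodes of Stage~2 are the $n$ distinct subspaces $\mcU_{\anplus(i)}$. We have $\mcU_{\anplus(j)}\subsetneq\mcU_{\anplus(i)}$ exactly when $j\in\an(i)$, so $\hat\mcG$ is the transitive closure of $\mcG$. For any $\bh\in\mcU_{\anplus(i)}\setminus\mcU_{\an(i)}$, the variable $\bh^\top X$ is a nonzero multiple of $Z_i$ plus a linear function of $Z_{\an(i)}$. \qed

\subsection{Proof of Lemma~\ref{lem:conditional}}\label{app:conditional}

Write $\bh^\top X=aZ_i+\bb^\top Z_A$ with $a\neq0$. The vectors $Y$ and $Z_A$ are linear functions of each other, so we may condition on $Z_A$. The marginal density of an ancestral set is the product of its mechanisms, as one sees by integrating out the other variables in decreasing order. Hence $Z_A$ has a positive density in every environment, and the conditional density of $Z_i$ given $Z_A$ in $\mcE^m$ is $q_i$ if $i\in I^m$ and $p_i$ otherwise.

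\paragraph{Part 1.} Given $Z_A=z_A$, the map $z_i\mapsto az_i+\bb^\top z_A$ is a bijection that does not depend on the environment. So the conditional distribution of $\bh^\top X$ changes exactly when that of $Z_i$ does. This happens exactly when $i\in I^m$, because the continuous functions $p_i$ and $q_i$ differ on a nonempty open set.

\paragraph{Part 2.} Here $Z_i$ is independent of $Z_A$. Given $Z_A=z_A$, the distribution of $\bh^\top X$ is therefore that of $aZ_i$ translated by $\bb^\top z_A$. Distinct translates of a probability distribution on $\R$ are distinct. So $\bh^\top X$ is independent of $Z_A$ if and only if $\bb^\top z_A$ is constant almost everywhere, that is, $\bb=0$. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

Stage~2 supplies the pair $(\mcU_{\anplus(i)},\mcU_{\an(i)})$ for each node $i$. Apply Lemma~\ref{lem:conditional} with $A=\an(i)$. Part~1 determines row $i$ of $\bD$. This row is nonzero by Assumption~\ref{ass:rank}, so we can choose $m$ with $i\in I^m$. Part~2 then determines $\bg_i$, and hence $Z_i$, up to scale.

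Since $\bD$ is now known and has rank $n$, \eqref{eq:ratios} determines every $\ell_i$. Let $j\neq i$. If $j\notin\pa(i)$, then $\partial_j\ell_i\equiv0$. If $j\in\pa(i)$, then $\partial_j\ell_i\not\equiv0$ by regularity with $c=0$. Rescaling the coordinates does not affect which derivatives vanish, so Stage~3 returns $\mcG$. \qed

\subsection{Proof of Theorem~\ref{thm:twins}}

\paragraph{Part 1.} Given $\bD$, solve~\eqref{eq:ratios} for the $\ell_i$, and run Algorithm~\ref{alg:main} with $\{\ell_1,\dots,\ell_n\}$ in place of $\mcL$. In Appendix~\ref{app:reachable}, only one coefficient of $f$ is now nonzero, so $B\subseteq\pa(i)$ and Case~2 does not occur. That case was the only use of Assumption~\ref{ass:twins}.

\paragraph{Part 2.} Under either criterion, $\hat\mcG$ gives the sets $\an(i)$. By triangularity, the coefficient vectors of the variables $\hat Z_j$, $j\in A$, span $\mcU_A$ for every ancestral $A$. Lemma~\ref{lem:conditional}(1) with $A=\an(i)$ then gives row $i$ of $\bD$.

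\paragraph{Part 3.} Suppose that the first model has no twins. A causal order of the second model gives a chain of its ancestral subspaces, of dimensions $0,1,\dots,n$. These are reachable by the first half of Appendix~\ref{app:reachable}. Reachability depends only on the observed distributions, so by Lemma~\ref{lem:reachable} they are ancestral in the first model as well. Applied to the $n$ consecutive pairs in the chain, Lemma~\ref{lem:conditional}(1) lists the rows of both signature matrices. \qed

\subsection{Proof of Proposition~\ref{prop:counter}}

In both models, nodes $1,\dots,4$ are independent $\mcN(0,1)$ roots, and
\[
Z_5=\bb^\top Z_{[4]}+N\ ,\qquad\pa(5)=\{j:b_j\neq0\}\ ,
\]
where $N\sim\mcN(0,1)$ is independent of the roots. The hard interventions are $q_k=\mcN(1,1)$ for $k\le4$ and $q_5=\mcN(0,1)$. Let $\mathbf{1}\in\R^4$ be the all-ones vector and let $\bO\triangleq\frac12\mathbf{1}\mathbf{1}^\top-\bI_4$, a normalized Hadamard matrix. It is symmetric and orthogonal. It fixes $\mathbf{1}$, and it maps the indicator vector of each two-element subset of $[4]$ to that of its complement. The remaining parameters are as follows.
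\begin{center}\small
\begin{tabular}{lccccccc}
\toprule
& $\bG$ & $\bb^\top$ & $I^1$ & $I^2$ & $I^3$ & $I^4$ & $I^5$\\
\midrule
First model & $\bI_5$ & $(1,0,0,0)$ & $\{1,2\}$ & $\{1,3\}$ & $\{1,4\}$ & $[4]$ & $\{5\}$\\
Second model & $\operatorname{diag}(\bO,1)$ & $\frac12(-1,1,1,1)$ & $\{3,4\}$ & $\{2,4\}$ & $\{2,3\}$ & $[4]$ & $\{5\}$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{The distributions agree.} In both models, $X_{[4]}$ is Gaussian with covariance $\bI_4$ in every environment. Its mean is zero in $\mcE^0$ and $\mcE^5$. In $\mcE^1,\dots,\mcE^4$, the properties of $\bO$ show that its mean is the indicator vector of the first model's target set. Both models have $\bb^\top Z_{[4]}=X_1$. So, given $X_{[4]}$, the variable $X_5$ is $\mcN(X_1,1)$ in $\mcE^0,\dots,\mcE^4$ and $\mcN(0,1)$ in $\mcE^5$.

\paragraph{The hypotheses hold.} In the first model, the sum of the first three columns of $\bD$ minus the fourth is $(2,0,0,0,0)^\top$. It follows that the columns span all unit vectors, so $\bD$ is invertible. The second signature matrix is $\operatorname{diag}(\bO,1)\,\bD$, which is also invertible.

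For regularity, put $y=\bb^\top z_{[4]}$. Then $\ell_k=z_k-\frac12$ for $k\le4$, and $\ell_5=\frac12y^2-yz_5$. For $j\in\pa(5)$ and any $c$, the ratio
\[
\frac{\partial_j\ell_5+c\,\partial_j\ell_j}{\partial_5\ell_5}=\frac{b_j(y-z_5)+c}{-y}
\]
varies with $z_5$. No other node has a parent, so the interventions are regular. Adjacency-faithfulness holds because $\operatorname{Cov}(Z_j,Z_5\mid Z_S)=b_j\neq0$ for all $j\in\pa(5)$ and $S\subseteq[4]\setminus\{j\}$.

\paragraph{Recovery fails.} The first graph has one edge and the second has four, and each equals its transitive closure. A root has no ancestors, so an estimate that is valid up to ancestors contains a nonzero multiple of every root variable. To be valid for both models, $\hat Z$ must contain nonzero multiples of the four coordinates of $X_{[4]}$ and the four coordinates of $\bO X_{[4]}$. These eight variables are pairwise non-proportional, whereas $\hat Z$ has five coordinates. \qed

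\end{document}
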